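# AdaBoost with a Staggered Start is Optimal, Even if the Weak Learner Remembers

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaBoost needs a logarithmic factor more samples than an optimal weak-to-strong learner. Høgsgaard, Larsen and Ritzert (ICML'23) traced this loss to the fact that its queries reveal the training set, and they suggested sub-sampling as a cure. The analyses of sub-sampling, however, rely on the weak learner forgetting its earlier queries. We study boosting when it may remember them. We first show that AdaBoost itself can be repaired. If it starts from widely spread random weights, trims negligible weights from its queries and caps its step size, then a single run has optimal sample complexity against every weak learner with memory. The output is an ordinary voting classifier, and the advantage of the weak learner need not be known. We then show that sub-sampling cannot achieve this. Against a suitable weak learner with memory, every voting classifier obtained from sub-samples chosen in advance loses a factor $\ln\ln(1/\varepsilon)$, however its voters are weighted.

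## 1 Introduction

A boosting algorithm turns a *weak learner*, whose hypotheses beat random guessing by an advantage $\gamma$, into a *strong learner* of arbitrarily small error $\varepsilon$. The best-known one is AdaBoost (Freund and Schapire, 1997). It keeps a weight for each training example, repeatedly hands the weighted sample to the weak learner, and increases the weights of the examples on which the answer errs. Its output is a *voting classifier*, that is, a weighted majority vote of the answers.

Suppose that the weak hypotheses come from a class of VC-dimension $d$. Larsen and Ritzert (2022) showed that the optimal number of samples for reaching error $\varepsilon$ with probability $1-\delta$ is

$$\Theta\left(\frac{d}{\gamma^2\varepsilon}+\frac{\ln(1/\delta)}{\varepsilon}\right),\tag{1}$$

where the lower bound assumes $d=\Omega(\ln(1/\gamma))$. AdaBoost needs an extra factor $\ln(1/\varepsilon)$ in the first term (Høgsgaard, Larsen and Ritzert, 2023), and no more than that (Høgsgaard, 2026).

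The lower bound for AdaBoost exploits a leak of information. Every query is supported on the whole sample, so the weak learner sees where there are no examples and can place its mistakes there. The optimal algorithm of Larsen and Ritzert avoids the leak by boosting on many sub-samples and taking a majority of the resulting majorities. Høgsgaard, Larsen and Ritzert therefore asked whether sub-sampling can also make a simple majority vote optimal.

This cure rests on an assumption that the analysis of AdaBoost never needed. Leaving an example out of a query hides it only if the weak learner has forgotten all earlier queries that contained it. A procedure that caches hypotheses or starts from its previous solution does not forget. Neither does an oracle whose only promise is to return *some* hypothesis with advantage $\gamma$. We call such a procedure a *weak learner with memory*. Is (1) attainable against it? Is it attainable by AdaBoost?

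Our main result answers both questions affirmatively. *Staggered AdaBoost* (Algorithm 1) is a single run of AdaBoost from random initial weights, whose logarithms are spread over a range of order $\Lambda$. Negligible weights are left out of the queries, and the step size is capped at one.

**Theorem 1.1.** *There is a universal constant $C$ for which the following holds. Let $\mathcal W$ be any $\gamma$-weak learner with memory whose hypothesis set has VC-dimension at most $d$, where $d\ge1$. Let $m\ge Cd/\gamma^2$ and $\Lambda\ge C\ln m\,(\ln\ln m)^2$. Given $m$ samples from any distribution $\mathcal D$, Staggered AdaBoost makes at most $3\Lambda/\gamma^2$ queries. For every $0<\delta<1$, with probability at least $1-\delta$ its output $f$ satisfies*

$$\mathcal L_{\mathcal D}(f)\le C\left(\frac{d}{\gamma^2m}+\frac{\ln(1/\delta)}{m}\right).$$

*The same bound holds for the probability under $\mathcal D$ of a margin of at most $\gamma/10$.*

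The algorithm uses none of $\gamma$, $d$ and $\delta$. With the smallest permitted $\Lambda$, its number of rounds is within a factor $O((\ln\ln m)^2)$ of the usual $\gamma^{-2}\ln m$.

Staggered AdaBoost shows an example to the weak learner only when the vote is doing badly enough on it. Our second result says that the choice of examples has to depend on the data or on the answers. A *sub-sampling booster*, defined in Section 1.1, fixes in advance the order in which examples are shown and outputs a voting classifier.

**Theorem 1.2.** *There is a universal constant $C$ for which the following holds. Let $d\ge\ln^2m$, and suppose that $\lambda=\min\{\ln(\gamma^2m/d),\,1/\gamma\}$ is at least $C$. Then there are a distribution $\mathcal D$, a concept, and a $\gamma$-weak learner with memory whose hypothesis set has VC-dimension at most $d$, such that every sub-sampling booster, given $m$ samples, outputs with probability at least $1/2$ a classifier $f$ with*

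$$\mathcal L_{\mathcal D}(f)=\Omega\left(\frac{d\ln\lambda}{\gamma^2m}\right).$$

For small $\gamma$ and large $d$, this is a sample complexity of $\Omega(d\ln\ln(1/\varepsilon)/(\gamma^2\varepsilon))$. So for weak learners with memory, the sub-sampling question has a negative answer, although an optimal simple vote exists.

Below we fix the model and discuss earlier work. Section 2 explains the ideas. Sections 3 and 4 prove the two theorems from a few lemmas, which are proved in Section 5.

### 1.1 Preliminaries and Notation

Let $\mathcal D$ be a distribution on a domain $\mathcal X$ and let $c:\mathcal X\to\{-1,1\}$ be the concept. The booster receives independent samples $x_1,\dots,x_m\sim\mathcal D$ with their labels. We write $\mathcal L_D(h)=\Pr_{x\sim D}[h(x)\ne c(x)]$. A voting classifier has the form $\operatorname{sign}(\sum_t\alpha_th_t)$ with $\alpha_t\ge0$, and its margin at $x$ is $c(x)\sum_t\alpha_th_t(x)/\sum_t\alpha_t$. We make the usual measurability assumptions. Asymptotic notation hides universal constants only.

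A *query* is a finitely supported distribution on $\mathcal X$, together with the labels of its support. For $0<\gamma\le1/2$, a *$\gamma$-weak learner with memory* answers the $t$-th query $D_t$ with a hypothesis $h_t\in\mathcal H$ such that $\mathcal L_{D_t}(h_t)\le1/2-\gamma$. The answer may be any function of $D_1,\dots,D_t$ and of a random seed, which is independent of the sample and of the booster's coins. This function may depend on $\mathcal D$, $c$, $m$ and the booster's code. A weak learner in the PAC sense gives a special case: run it on samples from $D_t$ until its hypothesis has the required advantage.

A *sub-sampling booster* first draws index sets $I_1,I_2,\ldots\subseteq[m]$, independently of the sample and of the weak learner. Each of its queries is either supported on examples it has already shown, or has support exactly $\{x_i:i\in I_j\}$ for the next unused set $I_j$. Its output is any voting classifier over the answers. All its other choices, including the final weights, may depend arbitrarily on the sample and the answers.

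This covers AdaBoost, boosting with a fresh uniform sub-sample in every round (Friedman, 2002), and any average of AdaBoost runs on bootstrap samples or on the sub-samples of Larsen and Ritzert.

> **Algorithm 1: Staggered AdaBoost**
>
> **Input:** labeled examples $x_1,\dots,x_m$ and a spread $\Lambda$.
>
> 1. Set $\xi_1=0$ and draw independent standard exponential variables $\xi_2,\dots,\xi_m$. Set $w_0(i)=e^{-\Lambda\xi_i}$.
> 2. For $t=1,2,\dots$, as long as $\max_iw_{t-1}(i)>e^{-\Lambda}$:
>    - Keep the examples with $w_{t-1}(i)\ge m^{-2}\max_jw_{t-1}(j)$, and let $D_t$ be proportional to $w_{t-1}$ on them.
>    - Obtain $h_t$ by querying $\mathcal W$ with $D_t$, and set $\epsilon_t=\mathcal L_{D_t}(h_t)$.
>    - Set $\alpha_t=\min\{1,\frac12\ln\frac{1-\epsilon_t}{\epsilon_t}\}$, with $\alpha_t=1$ if $\epsilon_t=0$.
>    - Set $w_t(i)=w_{t-1}(i)\exp(-\alpha_tc(x_i)h_t(x_i))$ for all $i\in[m]$.
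> 3. Return $\operatorname{sign}(\sum_t\alpha_th_t)$.

Neither the random start nor the trimming can be dropped. Without either one, the first query shows the whole sample and Theorem 1.2 applies.

### Related Work

Larsen (2023) showed that the sub-samples of Larsen and Ritzert, which follow Hanneke (2016), can be replaced by bootstrap samples. Da Cunha, Larsen and Zou (2026) refined the guarantee for that algorithm in terms of the $\gamma$-VC dimension. Majorities of five and of three independent runs of AdaBoost are optimal in expectation (Høgsgaard, Larsen and Mathiasen, 2024; Høgsgaard and Larsen, 2025).

All these algorithms output a majority of majorities, and their analyses use that a run does not depend on examples outside its own sub-sample. Such independence is known to matter. A majority of three consistent classifiers is optimal on disjoint samples (Rawal and Zhivotovskiy, 2026), but not on the nested samples of Simon (2015), as shown by Aden-Ali et al. (2024).

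Margin bounds hold uniformly over voting classifiers, so they remain valid under memory. This line of work began with Schapire et al. (1998) and led to the tight bound for AdaBoost of Høgsgaard (2026). Uniform bounds cannot avoid the logarithm (Grønlund et al., 2019). Da Cunha, Larsen and Ritzert (2025) analyze a resampling variant of AdaBoost through randomized compression, and their bound also keeps a logarithmic factor.

Both main ingredients of Algorithm 1 are known as heuristics. Random example weights appear in wagging (Bauer and Kohavi, 1999) and MultiBoosting (Webb, 2000), with a far smaller spread. Weight trimming was proposed by Friedman, Hastie and Tibshirani (2000) to save computation.

Our analysis borrows several ideas. Hidden random thresholds limit leakage in the sparse vector technique (Dwork et al., 2009), and memoryless perturbations were used by Kalai and Vempala (2005). Shrinking a logarithm by restricting to a region already known to be small is the idea behind Simon (2015) and Hanneke (2016). Our covering lemma combines the sampling of voters in Schapire et al. (1998) with chaining. Our lower bound uses random hypothesis sets and unsampled regions, following Grønlund et al. (2019) and Høgsgaard, Larsen and Ritzert (2023).

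## 2 Proof Overview

**The upper bound.** We give every point of $\mathcal X$ a *deficit*, which measures how far its vote lags behind the progress of the algorithm. Deficits start at $0$, and a point that ends up misclassified has deficit at least $1$.

For a training example $x_i$, the variable $\xi_i$ acts as a barrier that its deficit never crosses. Because of trimming, the weak learner learns nothing about $x_i$ until the deficit is very close to this barrier. The exponential distribution is memoryless, so the weak learner also cannot anticipate it. Roughly speaking, each example whose deficit climbs from $s$ to $2s$ has had a stroke of luck of probability $e^{-s}$.

For $n'$ examples this probability is $e^{-sn'}$. We would like to compare it with the number of ways in which the deficits can evolve. Counting these on the whole sample brings back the logarithm. But if only $n$ examples ever reach deficit $s$, it should suffice to count on those. This leads to a bound of the form

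$$n'\lesssim\frac{d}{\gamma^2s^3}\,\ln^2\frac{n}{sn'} .$$

Applying it for $s=\dots,\frac1{16},\frac18,\frac14$ replaces the overhead by a power of its logarithm at each step, and ends at $O(d/\gamma^2)$.

The difficulty is that the set of these $n$ examples is not fixed. The weak learner enlarges it over time, in response to the very barriers whose randomness we want to use. Conditioning on the set would destroy that randomness.

We instead let a gambler bet, as the run unfolds, that certain intervals contain no barrier. At many prescribed times, the gambler receives a short piece of advice describing the near future of the examples that have reached deficit $s$ so far. Describing a fraction $\omega$ of the run costs only about $\omega^2d/\gamma^2$ bits. We can therefore afford $\omega^{-3/2}$ such descriptions, simultaneously at a sequence of scales $\omega$. Whenever an example arrives, its whole future is covered by $O(\ln\ln m)$ descriptions issued after its arrival. If many examples climb, then some advice makes the gambler exponentially rich in a fair game, and this is unlikely.

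**The lower bound.** Now let time be the fraction of the sample that has been shown. The weak learner picks a region that contains no example so far. At time $s$ later, the region still consists mostly of empty cells of mass about $1/(sm)$.

Lowering the mean of a random hypothesis by $\tau$ on one cell costs about $\tau^2$ in $\ln|\mathcal H|$, whatever the mass of the cell. Suppose the weak learner attacks regions of total mass $N/m$, with evenly spread starting times, and uses strength $\tau(s)$ at age $s$. The cost is then $N\int s\,\tau(s)^2ds$, and the damage to a uniform vote is $\int\tau(s)\,ds$.

Take $\tau(s)\approx\gamma/(s\ln L)$ for $1/L\le s\le1$. This gives damage $\gamma$ at cost $N\gamma^2/\ln L$, so we can afford $N\approx d\ln L/\gamma^2$. Running the attack at several strengths at once handles all non-uniform votes as well.

## 3 Staggered AdaBoost is Optimal

In this section we work under the assumptions of Theorem 1.1, with $C$ sufficiently large, and we fix the seed of the weak learner. Let $T$ be the number of rounds. The first lemma is the usual progress bound, adapted to trimming.

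**Lemma 3.1.** *Every run satisfies $\sum_{t\le T}\alpha_t\le5\Lambda/\gamma$ and $T\le3\Lambda/\gamma^2$.*

Let $F_t=\sum_{j\le t}\alpha_jh_j$ and $\rho_t=-\ln\max_iw_t(i)$. Then $\rho_0=0$, $|\rho_t-\rho_{t-1}|\le\alpha_t$ and $\rho_T\ge\Lambda$. We say that round $t$ ends at time $u_t=\frac2\Lambda\sum_{j\le t}\alpha_j$. By Lemma 3.1, $u_T\le U:=10/\gamma$.

Define the *deficit* of $x\in\mathcal X$ by

$$g_{u_t}(x)=\frac{\rho_t-c(x)F_t(x)}{\Lambda}.$$

Interpolate linearly between the times $u_t$, and keep $g$ constant on $[u_T,U]$. Put

$$\bar g_u(x)=\max_{v\le u}g_v(x),\qquad\sigma=\frac{2\ln m}{\Lambda},\qquad\mathcal G=\{-c\,h:h\in\mathcal H\}\cup\{\mathbf 1,-\mathbf 1\}.$$

The class $\mathcal G$ has VC-dimension at most $d+2$. Call example $i$ *exposed* at time $u$ if $\xi_i\le\bar g_u(x_i)+\sigma$.

**Properties 1.**

1. We have $g_0=0$, and $u\mapsto g_u$ is piecewise linear with derivative in $\operatorname{conv}(\mathcal G)$.
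2. We have $g_u(x_i)\le\xi_i$ for all $u$ and $i$.
3. The first $t$ rounds and the pairs $(x_i,\xi_i)$ exposed at time $u_t$ determine whether there is a round $t+1$. If there is, they determine $D_{t+1}$, $h_{t+1}$, $\alpha_{t+1}$ and $\rho_{t+1}$.

For the first property, note that the derivative during round $t$ is $\frac12\big(\frac{\rho_t-\rho_{t-1}}{\alpha_t}-c\,h_t\big)$. The second follows from the identity

$$\frac{w_t(i)}{\max_jw_t(j)}=\exp\big(\Lambda(g_{u_t}(x_i)-\xi_i)\big).$$

The same identity shows that example $i$ is kept in round $t+1$ exactly if $\xi_i\le g_{u_t}(x_i)+\sigma$. All kept examples are thus exposed, which determines $D_{t+1}$, $h_{t+1}$ and $\alpha_{t+1}$. Each weight changes by a factor of at most $e$ in a round, and $m^2>e^2$. The new maximum weight therefore belongs to a kept example, which determines $\rho_{t+1}$.

The next lemma bounds the length of the gambler's advice. For a class $\mathcal G\subseteq\{-1,1\}^P$ on a finite set $P$, a *path of length $\omega$* is a piecewise linear map $p:[0,\omega]\to\mathbb R^P$ with $p_0=0$ and derivative in $\operatorname{conv}(\mathcal G)$.

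**Lemma 3.2.** *Let $\mathcal G\subseteq\{-1,1\}^P$ have VC-dimension at most $d'$, where $d'\ge1$. Let $\omega\ge0$, $\eta>0$ and $0<\beta\le1/4$. There is a list of at most*

$$\exp\big(O\big(d'(\omega/\eta)^2\ln^2(1/\beta)\big)\big)$$

*vectors in $\mathbb R^P$ with the following property. For every path $p$ of length $\omega$, some $y$ in the list satisfies $|y(i)-\max_up_u(i)|\le\eta$ for all but at most $\beta|P|$ indices $i$.*

Let $N(s)=|\{i\in[m]:\bar g_U(x_i)\ge s\}|$ count the examples that ever reach deficit $s$. The following lemma is the core of the proof.

**Lemma 3.3.** *There is a universal constant $C_1$ for which the following holds. Fix $x_1,\dots,x_m$. Let $0<s\le1/4$ and $n\ge n'>0$ satisfy*

$$s\ge C_1\sigma\ln\ln(U/s)\qquad\text{and}\qquad n'\ge C_1\frac{dU^2}{s^3}\ln^2\frac{n}{sn'}.\tag{2}$$

*Then $\Pr_\xi[N(s)\le n\text{ and }N(2s)>n']\le e^{-sn'/16}$.*

*Proof of Theorem 1.1.* Lemma 3.1 bounds the number of queries. Define the increasing sets

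$$E_t=\{x\in\mathcal X:\bar g_{u_t}(x)\ge1/2\}.$$

A point $x\notin E_T$ has $c(x)F_T(x)>\rho_T-\Lambda/2\ge\Lambda/2$. By Lemma 3.1, its margin exceeds $\gamma/10$. So it suffices to show that $\mathcal D(E_T)=O(R/m)$ with probability at least $1-3e^{-R}$, where $R=dU^2+\ln(3/\delta)$.

**Choice of parameters.** Let $\Phi_1$ be a large universal constant, and let $\Phi_{q+1}=\exp(\Phi_q^{1/4})$. We choose $\Phi_1\ge\max\{128,(64C_1)^2\}$ so large that $\Phi_{q+1}\ge64\Phi_q$ and $\Phi_{q+2}\ge e^{\Phi_q}$ for all $q$.

Let $q^*$ be the first index with $\Phi_{q^*}\ge m$. The sequence grows like a tower, so $2^{q^*}=O(\ln\ln m)$. We may assume $\Phi_1R\le m/8$, since otherwise the claimed bound is trivial.

**Few examples reach deficit $1/2$.** For $1\le q<q^*$, we apply Lemma 3.3 with

$$s=2^{-q-1},\qquad n=R\Phi_{q+1},\qquad n'=R\Phi_q .$$

We have $s=\Omega(1/\ln\ln m)$, $U/s\le m$ and $\sigma\le2/(C(\ln\ln m)^2)$. So the first condition in (2) holds for large $C$.

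For the second condition, $\Phi_q\ge64^{q-1}\Phi_1\ge2^{q+1}$ gives $\ln^2\frac n{sn'}\le\ln^2\Phi_{q+1}=\sqrt{\Phi_q}$. Moreover, $C_1/s^3=C_18^{q+1}\le\sqrt{\Phi_q}$ and $dU^2\le R$. Multiplying these three bounds gives the condition.

The inequality $N(2^{-q})\le R\Phi_q$ is trivial for $q=q^*$. If it fails for $q=1$, then one of the events in Lemma 3.3 occurs. Hence

$$\Pr[N(1/2)>\Phi_1R]\le\sum_{q\ge1}\exp\big(-2^{-q-5}R\Phi_q\big)\le\sum_{q\ge1}e^{-2qR}\le e^{-R}.\tag{3}$$

**From the sample to the distribution.** Let $V=\{i:\xi_i>1\}$. Its size is binomial with mean $(m-1)/e$. By Hoeffding's inequality, $\Pr[|V|<m/4]\le e^{-m/50}\le e^{-R}$. Condition on values of $\xi$ with $|V|\ge m/4$, and on the points $x_i$ with $i\notin V$.

After round $t$, reveal those $x_i$ with $i\in V$ that lie in $E_t$, and let $Y_t$ be their number. Initially $E_0=\emptyset$ and $Y_0=0$. Since $\sigma\le1/2$, every $i\in V$ that is exposed at time $u_t$ has been revealed. By Property 3, the revealed data determine $E_{t+1}$.

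By induction, given the revealed data, the other $|V|-Y_t$ points are independent samples from $\mathcal D$ conditioned on the complement of $E_t$. Each lies in $E_{t+1}$ with probability at least $\mathcal D(E_{t+1}\setminus E_t)$. As long as $Y_t\le m/8$, we therefore have

$$\mathbb E\big[2^{-(Y_{t+1}-Y_t)}\,\big|\,\text{revealed data}\big]\le\exp\big(-m\,\mathcal D(E_{t+1}\setminus E_t)/16\big).$$

Consider $2^{-Y_t}e^{m\mathcal D(E_t)/16}$, stopped when the run ends or when $Y_t$ first exceeds $m/8$. This is a supermartingale starting at $1$. Its final value is at most $e^R$, except with probability $e^{-R}$.

Outside the event in (3), we have $Y_T\le N(1/2)\le\Phi_1R\le m/8$, so the process is not stopped early. Altogether, with probability at least $1-3e^{-R}$,

$$\mathcal D(E_T)\le\frac{16(R+Y_T)}m\le\frac{16(1+\Phi_1)R}m.\qquad\blacksquare$$

## 4 Sub-Sampling is not Optimal

We now work under the assumptions of Theorem 1.2, and write $o(1)$ for quantities that tend to zero as $\lambda\to\infty$. Note that $\ln m\ge\lambda$ and $d\ge\lambda^2$. Let $\mathcal D$ be uniform on $\mathcal X=[0,1)$, and let $c\equiv1$.

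Let $L$ be the largest power of two with $L\le\lambda^{1/7}$, and put

$$\ell=\sum_{a=1}^L\frac1a,\qquad k=\Big\lceil\frac mL\Big\rceil,\qquad\nu=\frac1{16k},\qquad G=\Big\lfloor\frac{d\,\ell}{2^{17}\gamma^2L^2}\Big\rfloor .$$

Then $\gamma L=o(1)$ and $L^2/G=o(1)$.

A *cohort* is a pair $(t,K)$ with $t\in\{1-L,\dots,L-1\}$ and $K\in\{1,2,4,\dots,L\}$. There are at most $2L^2$ cohorts. Cohort $(t,K)$ owns $GK\lceil e^L\rceil$ intervals of length $\nu$, called *blocks*. The total length of all blocks is $O(L^2e^Ld/(\gamma^2m))=o(1)$, so we can place them disjointly in $[0,1)$.

Let $z_1,z_2,\dots$ be independent samples from $\mathcal D$. For $u\ge1$, *epoch* $u$ consists of the indices $(u-1)k+1,\dots,uk$. Epochs $u\le0$ are empty.

Cohort $(t,K)$ *selects* its first $GK$ blocks that contain no point of the epochs up to $t$, or all such blocks if there are fewer. A selected block is *good* if, for every $a\in[L]$, the epochs $t+1,\dots,t+a$ together put at most $a/4$ points into it.

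**Lemma 4.1.** *With probability $1-O(L^2/G)$, every cohort $(t,K)$ selects $GK$ blocks, and at least half of them are good.*

The next lemma lets a small hypothesis set imitate many distributions over hypotheses.

**Lemma 4.2.** *Let $d\ge5$. Let $\Pi$ and $Q$ be product distributions on a cube $\{-1,1\}^N$, with mean vectors $b^0,b\in[-\frac12,\frac12]^N$ such that $\|b-b^0\|_2^2\le d/16$. From a pool of $\lceil e^{d/2}\rceil$ independent draws from $\Pi$, a randomized rule can pick an element whose law is within total variation distance $2e^{-d/6}$ of $Q$.*

The last lemma says that no choice of voting weights can undo a negative mean on many independent blocks.

**Lemma 4.3.** *Let $B_1,\dots,B_r$ be disjoint intervals of equal length. Let $h_1,\dots,h_M$ be random $\{-1,1\}$-valued step functions whose $Mr$ restrictions to these intervals are independent, with $|\mathbb Eh_j(x)|\le1/2$ everywhere. With probability $1-O(\gamma^{-1}\sqrt{\ln(2M)/r})$, the following holds for all probability vectors $\alpha$. If $\sum_j\alpha_j\mathbb Eh_j\le-4\gamma$ on at least half of each $B_i$, then $\sum_j\alpha_jh_j<0$ on at least a $1/48$ fraction of $\bigcup_iB_i$.*

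*Proof of Theorem 1.2.*

**The ideal hypotheses.** In epoch $u$, cohort $(t,K)$ has *age* $a=u-t$, and it is *active* if $1\le a\le L$. Cut every block of an active cohort of age $a$ into $a$ equal intervals. These intervals, the blocks of the other cohorts, and the rest of $[0,1)$ are the *cells* of epoch $u$. They do not depend on $z$.

Let $n\in[m]$ belong to epoch $u$. We define a function $b_n$ that is constant on the cells of this epoch. If a cell lies in a selected block of an active cohort $(t,K)$ of age $a$, and it contains none of $z_1,\dots,z_n$, then on this cell

$$b_n=4\gamma-\frac{64\gamma L}{K\ell a}.$$

On all other cells, $b_n=4\gamma$. The function $b_n$ is determined by $z_1,\dots,z_n$, and $|b_n|\le1/2$. Furthermore,

$$\sum_{\text{cells}}(b_n-4\gamma)^2\le\sum_{a=1}^L\sum_KGKa\Big(\frac{64\gamma L}{K\ell a}\Big)^2\le\frac{2^{13}G\gamma^2L^2}{\ell}\le\frac d{16}.\tag{4}$$

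Let $Q_n$ be the law of a hypothesis that takes independent values in $\{-1,1\}$ on the cells, with means $b_n$. Let $\Pi_n$ be the corresponding law with all means equal to $4\gamma$. It does not depend on $z$.

**The hypothesis set.** Put $J=\lceil2\gamma^{-2}\ln m\rceil$, and note that $J\le m$. For each $n\in[m]$ and $j\in[J]$, draw an independent pool of $\lceil e^{d/2}\rceil$ hypotheses from $\Pi_n$. Let $\mathcal H$ consist of all pools and the constant $\mathbf 1$. Since $d\ge\ln^2m$, we have $|\mathcal H|\le m^2\lceil e^{d/2}\rceil+1\le2^d$. So the VC-dimension is at most $d$.

Let $h_{n,j}$ be picked from pool $(n,j)$ by Lemma 4.2, with target $Q_n$ and independent coins. The lemma applies by (4). Given $z$, the joint law of all $h_{n,j}$ is within total variation distance $2m^2e^{-d/6}=o(1)$ of independent draws from the laws $Q_n$. At this cost, we treat them as such draws.

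**The weak learner.** The weak learner keeps a list of the distinct points it has seen. It appends the new points of each query in uniformly random order. If the list has length $n\le m$, it treats the list as $z_1,\dots,z_n$ and returns one of $h_{n,1},\dots,h_{n,J}$ with advantage $\gamma$. If there is none, or if $n>m$, it returns $\mathbf 1$. This is always a valid $\gamma$-weak learner with memory.

Against a sub-sampling booster, the list enumerates the examples indexed by $I_1$, then those indexed by $I_2\setminus I_1$, and so on. (The examples are almost surely distinct.) This order of the indices is independent of the sample. Completing it to a permutation of $[m]$ shows that the list is always a prefix of an i.i.d. sequence $z$, which is independent of the pools and of the coins used in Lemma 4.2.

For $i\le n$ we have $b_n(z_i)=4\gamma$. By Hoeffding's inequality and a union bound, except with probability $m^2e^{-2\gamma^2J}\le m^{-2}$,

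$$\frac1J\sum_{j=1}^Jh_{n,j}(z_i)\ge2\gamma\qquad\text{for all }i\le n\le m.\tag{5}$$

Under (5), for every distribution on $z_1,\dots,z_n$, some $h_{n,j}$ has error at most $1/2-\gamma$. The fallback is then never used. So the booster outputs the sign of $f_\alpha=\sum_{n,j}\alpha_{n,j}h_{n,j}$ for some probability vector $\alpha$.

**Every vote has a negative mean on many blocks.** Fix a sequence $z$ that satisfies the conclusion of Lemma 4.1, and fix any $\alpha$. Let $\mu_u$ be the total weight of the pairs $(n,j)$ with $n$ in epoch $u$, so that $\mu$ is supported on $[L]$. Define

$$\psi(t)=\frac L\ell\sum_{a=1}^L\frac{\mu_{t+a}}a,\qquad1-L\le t\le L-1.$$

Then $\sum_t\psi(t)=L$, and the values below $1/4$ contribute at most $L/2$ to this sum. For each $t$ with $\psi(t)\ge1/4$, let $K_t$ be the largest power of two that is at most $\min\{4\psi(t),L\}$. Call the cohort $(t,K_t)$ *hit*. Since $\psi(t)\le L$, we have $K_t\ge\psi(t)$, and so

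$$\sum_{\text{hit cohorts}}K_t\ge L/2.\tag{6}$$

Consider a good block of a hit cohort. For $x$ in this block, let $\chi_a(x)$ indicate that the cell of $x$ in epoch $t+a$ contains a point by the end of that epoch. Since the block is good, $\chi_a$ has average at most $1/4$ on it. By Markov's inequality,

$$\frac L\ell\sum_{a=1}^L\frac{\mu_{t+a}}a\chi_a(x)\le\frac{\psi(t)}2$$

on at least half of the block. A cell that is empty at the end of an epoch is empty throughout it. On this half of the block we thus get

$$\sum_{n,j}\alpha_{n,j}b_n(x)\le4\gamma-\frac{64\gamma}{K_t}\cdot\frac{\psi(t)}2\le-4\gamma.\tag{7}$$

**From means to errors.** Apply Lemma 4.3 to the good blocks of each cohort, with $M=mJ$ and $r\ge G/2$. The total failure probability is

$$O\big(L^2\gamma^{-1}\sqrt{\ln m/G}\big)=O\big(L^3\sqrt{\ln m/d}\big)=O\big(L^3/\sqrt\lambda\big)=o(1).$$

Outside this event, (6) and (7) give, simultaneously for all $\alpha$,

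$$\mathcal D(f_\alpha<0)\ge\sum_{\text{hit cohorts}}\frac{GK_t}2\cdot\frac\nu{48}\ge\frac{GL\nu}{192}=\Omega\Big(\frac{d\,\ell}{\gamma^2m}\Big)=\Omega\Big(\frac{d\ln\lambda}{\gamma^2m}\Big).\tag{8}$$

So (5) and (8) hold with probability $1-o(1)$ over $z$, the pools and the coins of Lemma 4.2. Their joint law does not depend on the booster. We can therefore fix the pools once and for all so that this probability is at least $1/2$. $\blacksquare$

## 5 Proof of Lemmas

We begin with Lemma 3.3, which carries the main argument, and then prove the lemmas that support it.

*Proof of Lemma 3.3.* We abbreviate $g_u(x_i)$ by $g_u(i)$, and likewise for $\bar g$. For a set of reals, $|\cdot|$ denotes its length.

**Windows.** Let $M_j=2^{\lceil1.5^j\rceil-1}$, and let $\Gamma_j$ be the set of multiples of $U/M_j$ in $(0,U]$. Then $\{U\}=\Gamma_0\subseteq\Gamma_1\subseteq\cdots$, and

$$M_{j+1}/M_j^2\le4\cdot2^{-1.5^j/2}.\tag{9}$$

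Let $J$ be the first index with $U/M_J\le s/8$. Then $J=O(\ln\ln(U/s))$, so (2) gives $J\sigma\le s/8$.

For $0\le j<J$, a *window of type $j$* is an interval $[u,v]$ where $u\in\Gamma_{j+1}$ and $v$ is $u$ rounded up to $\Gamma_j$. We allow $v=u$. There are $M_{j+1}$ windows of type $j$, each of length at most $U/M_j$.

Let $P_u=\{i:\bar g_u(i)\ge s\}$. By Property 2, this set never contains the index $1$. For $i\in P_U$, let $\tau$ be the first time its deficit reaches $s$, and let $\tau_j$ be $\tau$ rounded up to $\Gamma_j$. The intervals $[\tau_{j+1},\tau_j]$, for $0\le j<J$, are windows of type $j$. We call them the *windows of $i$*. They tile $[\tau_J,U]$, and $i$ belongs to $P_u$ at the start $u$ of each. Deficits move at speed at most one, so

$$\bar g_{\tau_J}(i)\le9s/8.\tag{10}$$

**Advice.** Put

$$\eta_j=\frac{s}{16\cdot2^j},\qquad\beta_j=\frac{sn'}{32\cdot2^jM_{j+1}\,n}.$$

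For each window of type $j$ and each set $P\subseteq[m]$, fix a list from Lemma 3.2 for the class $\mathcal G$ evaluated at $(x_i)_{i\in P}$. Use the length of the window and the parameters $\eta_j$ and $\beta_j$. Pad all lists of type $j$ to the size of the longest one.

An *advice string* specifies one list position for each window. In a run, it assigns to the window $[u,v]$ the vector $y$ at that position in the list for $P=P_u$. Thus the set of advice strings is fixed in advance, although the meaning of each position becomes known only at time $u$.

We have $\ln(1/\beta_j)=O(1.5^j\ln\frac n{sn'})$. By (9) and (2), the logarithm of the number of advice strings is at most

$$\sum_{j<J}M_{j+1}\cdot O\Big(\frac{dU^2}{M_j^2\eta_j^2}\ln^2\frac1{\beta_j}\Big)\le O\Big(\frac{dU^2}{s^2}\ln^2\frac n{sn'}\Big)\sum_{j\ge0}9^j2^{-1.5^j/2}\le\frac{sn'}{16}.\tag{11}$$

**A fair game.** Fix an advice string. For $i\in P_U$, let $[u,v]$ be its window of type $j$, let $y$ be the vector assigned to that window, and set

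$$B_{i,j}=\big(\bar g_u(i)+\sigma,\ \bar g_v(i)+\sigma\big]\ \cap\ \big(-\infty,\ g_u(i)+y(i)-\eta_j\big).$$

Let $B_i$ be the disjoint union of these sets over $j$, and let $B_i=\emptyset$ for $i\notin P_U$. The gambler bets that $\xi_i\notin B_i$, and ends with wealth

$$Z=\prod_i2^{-\mathbb 1[\xi_i\in B_i]}\exp\big(\tfrac12|B_i\cap[0,\xi_i]|\big).$$

We claim that $\mathbb EZ=1$. Advance time in steps, stopping at the end of every round and at every point of $\Gamma_J$. The number of steps is bounded. The *history* at time $u$ records which examples are exposed, together with their values $\xi_i$.

By Property 3, the history determines the next stop $u'$ and all deficits up to time $u'$. For each unexposed $i$, the step tests whether $\xi_i$ lies in $(\bar g_u(i)+\sigma,\bar g_{u'}(i)+\sigma]$, and reveals it if so. By induction and memorylessness, given the history, the variables $\xi_i-\bar g_u(i)-\sigma$ of the unexposed examples are independent standard exponentials.

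The part of $B_i$ inside the tested interval is also determined by the history at time $u$. Indeed, this part is empty unless the step lies in a window of $i$. The history tells us whether it does, and in which window. That window has already started, so its vector $y$ and its initial deficits are known.

We can now factor $Z$ over the steps. Examples that are already exposed contribute a factor $1$. For the others, observe that for any fixed bounded Borel set $B\subseteq[0,\infty)$, the function

$$z\mapsto2^{-\mathbb 1[z\in B]}\,e^{|B\cap[0,z]|/2}\,e^{-z}$$

is a probability density on $[0,\infty)$. It is the density with hazard rate $1/2$ on $B$ and $1$ elsewhere. Hence the factor of each step has conditional mean $1$, which proves the claim.

**Correct advice wins.** Consider a run with $N(s)\le n$ and $N(2s)>n'$. Advice has no influence on the run, so we may choose it afterwards. For each window $[u,v]$, choose the vector that Lemma 3.2 provides for the path $g_{u+\cdot}-g_u$ on $P_u$. This is a path by Property 1.

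Call $i$ *exceptional* if the approximation fails at $i$ in some window. Since $|P_u|\le n$, the number of exceptional indices is at most $\sum_jM_{j+1}\beta_jn\le sn'/16$.

Let $i\in P_U$ be not exceptional, and let $[u,v]$ be its window of type $j$. Then

$$\max_{[u,v]}g(i)-2\eta_j\ \le\ g_u(i)+y(i)-\eta_j\ \le\ \max_{[u,v]}g(i)\ \le\ \min\{\bar g_v(i),\xi_i\},$$

where the last step uses Property 2. So $B_{i,j}$ lies strictly below $\xi_i$, and

$$|B_{i,j}|\ge\bar g_v(i)-\bar g_u(i)-\sigma-2\eta_j.$$

This inequality is trivial if $\bar g_v(i)=\bar g_u(i)$, and otherwise it follows from $\bar g_v(i)=\max_{[u,v]}g(i)$. If in addition $\bar g_U(i)\ge2s$, summing over $j$ and using (10) gives

$$|B_i|\ge2s-\frac{9s}8-J\sigma-2\sum_j\eta_j\ge\frac s2 .$$

Each exceptional index contributes a factor of at least $1/2$ to $Z$, and every other index a factor of at least $1$. Therefore

$$\ln Z\ge\Big(n'-\frac{sn'}{16}\Big)\frac s4-\frac{sn'}{16}\ln2\ge\frac{sn'}8.$$

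For a fixed advice string, Markov's inequality bounds the probability of this by $e^{-sn'/8}$. A union bound using (11) completes the proof. $\blacksquare$

*Proof of Lemma 3.2.* If $\omega\le\eta$, the single vector $0$ suffices. Otherwise, rescale so that $\omega=1$ and $\eta<1$. Let $\|\cdot\|$ be the $L_2$ norm for the uniform distribution on $P$. Maxima and absolute values of vectors are taken coordinatewise.

By Haussler (1995), for every $0<\epsilon\le1/2$ there is a subset of $\mathcal G$ of size $\epsilon^{-O(d')}$ such that each $\phi\in\mathcal G$ differs from one of its elements in at most $\epsilon|P|$ coordinates. Let $\pi_l\phi$ be such an element for $\epsilon=\beta8^{-l}$. Put $\Delta_0\phi=\pi_0\phi$, and $\Delta_l\phi=\pi_l\phi-\pi_{l-1}\phi$ for $l\ge1$. Then

$$\|\phi-\pi_l\phi\|\le2\sqrt{\beta8^{-l}}\quad(l\ge0),\qquad\|\Delta_l\phi\|\le8\sqrt{\beta8^{-l}}\quad(l\ge1).$$

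Let $k$ be the least integer with $2^k\ge C_2\eta^{-2}\ln(1/\beta)$, for a large constant $C_2$. Write the derivative of $p$ at time $v$ as the mean of a distribution $Q_v$ on $\mathcal G$, and set

$$p^l_u=\int_0^u\mathbb E_{\phi\sim Q_v}[\Delta_l\phi]\,dv\qquad(0\le l\le k).$$

By Minkowski's inequality, $\big\|\max_u|p_u-\sum_lp^l_u|\big\|\le2\sqrt{\beta8^{-k}}$.

We approximate $p^l$ by a random function $\tilde p^l$ starting at $0$. Divide $[0,1]$ into $n_l=2^{k-l}$ equal slots. Independently for each slot, draw $\phi$ from the average of $Q_v$ over the slot, and let $\tilde p^l$ move with velocity $\Delta_l\phi$ there. At the slot endpoints, every coordinate of $\tilde p^l-p^l$ is a sum of independent centered increments.

Let $l\ge1$. By Doob's $L_2$ inequality, the largest deviation at the endpoints has root mean square at most $16\sqrt{\beta8^{-l}/n_l}$. Here the mean is over both the draws and the coordinate.

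Within a slot, a coordinate of either function moves by at most the integral of its absolute velocity. Bounding the maximum over slots by the root of the sum of squares, each of the two functions adds at most $8\sqrt{\beta8^{-l}/n_l}$. Thus

$$\Big(\mathbb E\big\|\max_u|\tilde p^l_u-p^l_u|\big\|^2\Big)^{1/2}\le32\sqrt{\beta8^{-l}/n_l}=32\cdot2^{-l}\sqrt{\beta2^{-k}}.$$

The levels $l\ge1$ and the remainder together have root mean square error at most $34\sqrt{\beta2^{-k}}$. By Markov's inequality, the expected fraction of coordinates where this error exceeds $\eta/2$ is at most $\beta/2$.

For $l=0$, movement within a slot adds at most $2\cdot2^{-k}\le\eta/4$. By the maximal form of Hoeffding's inequality, a given coordinate deviates by more than $\eta/4$ at some endpoint with probability at most $2\exp(-2^k\eta^2/32)\le\beta/2$.

So for some outcome of the draws, $y=\max_u\sum_l\tilde p^l_u$ is within $\eta$ of $\max_up_u$ on all but a $\beta$ fraction of the coordinates. The vector $y$ is determined by one value of $\Delta_l\phi$ for each level and slot. The logarithm of the number of such choices is

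$$\sum_{l=0}^k2^{k-l}\cdot O\big(d'(l+\ln(1/\beta))\big)=O\big(d'2^k\ln(1/\beta)\big).$$

The list of all resulting vectors does not depend on $p$, and it has the claimed size. $\blacksquare$

*Proof of Lemma 3.1.* Consider one round, and write $\alpha=\alpha_t$ and $\kappa=1-2\epsilon_t\ge2\gamma$. Then $\alpha=\min\{1,\operatorname{artanh}\kappa\}\ge2\gamma$. Since $\alpha\le1$,

$$\tanh(\alpha/2)=\tfrac12\big(1+\tanh^2(\alpha/2)\big)\tanh\alpha\le\tfrac58\kappa .$$

The total weight of the kept examples is therefore multiplied by

$$\cosh\alpha-\kappa\sinh\alpha=1-\big(\kappa-\tanh(\alpha/2)\big)\sinh\alpha\le1-\tfrac34\gamma\alpha.$$

The other examples carry at most a $1/m$ fraction of the weight, and their weights grow by a factor of at most $e^\alpha\le1+2\alpha$. Using $m\ge12/\gamma$, the total weight is multiplied by at most $1-\frac34\gamma\alpha+3\alpha/m\le e^{-\gamma\alpha/2}$.

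The total weight is at most $m$ initially, and it exceeds $e^{-\Lambda}$ at the start of every round. Hence the algorithm stops, and

$$\sum_{t\le T}\alpha_t\le\frac{2(\Lambda+\ln m)}\gamma+1\le\frac{5\Lambda}\gamma .$$

The bound on $T$ follows from $\alpha_t\ge2\gamma$. $\blacksquare$

It remains to prove the three lemmas used in the lower bound.

*Proof of Lemma 4.1.* The indicators $\mathbb 1[z_i\in B]$, for all indices $i$ and blocks $B$, are negatively associated (Dubhashi and Ranjan, 1998). In particular, two increasing events that concern different blocks have nonpositive covariance, and so do two decreasing events.

Fix a cohort $(t,K)$. A block is empty after epoch $t$ with probability at least $(1-\nu)^{kL}\ge e^{-L/8}$. The number of empty blocks thus has mean at least $2GK$, and its variance is at most its mean. By Chebyshev's inequality, it is below $GK$ with probability at most $2/G$.

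Now condition on the epochs up to $t$, and suppose that $GK$ blocks are selected. The numbers of points that the later nonempty epochs put into a selected block are i.i.d. with mean $k\nu=1/16$. Their running averages form a backward martingale. By Doob's maximal inequality, some running average exceeds $1/4$ with probability at most $1/4$. If none does, the block is good, because empty epochs only help.

Failing to be good is an increasing event. So by Chebyshev's inequality, more than half of the selected blocks fail with probability at most $4/G$. A union bound over the cohorts finishes the proof. $\blacksquare$

*Proof of Lemma 4.2.* We use rejection sampling. Since both distributions are products,

$$\mathbb E_{h\sim Q}\frac{Q(h)}{\Pi(h)}=\prod_i\Big(1+\frac{(b_i-b_i^0)^2}{1-(b^0_i)^2}\Big)\le e^{d/12}.$$

By Markov's inequality, the measure $\min\{Q,e^{d/4}\Pi\}$ has mass at least $1-e^{-d/6}\ge1/2$.

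Scan the pool, accepting $h$ with probability $\min\{1,e^{-d/4}Q(h)/\Pi(h)\}$, and return the first accepted element. Its law is the normalization of the measure above, so it is within distance $e^{-d/6}$ of $Q$. Each trial succeeds with probability at least $e^{-d/4}/2$. All trials fail with probability at most $\exp(-e^{d/4}/2)\le e^{-d/6}$, and in that case we return any element of the pool. $\blacksquare$

*Proof of Lemma 4.3.* Write $f_\alpha=\sum_j\alpha_jh_j$. Let $\varphi$ equal $1$ on $(-\infty,-4\gamma]$, equal $0$ on $[0,\infty)$, and be linear in between. Let $\Psi(\alpha)$ be the average of $\varphi(f_\alpha)$ over $\bigcup_iB_i$. Then $f_\alpha$ is negative on at least a $\Psi(\alpha)$ fraction of this union.

Fix $\alpha$ and $x$, and let $Y=f_\alpha(x)-\mathbb Ef_\alpha(x)$. A sign with mean $b\in[-\frac12,\frac12]$ has kurtosis $(1+3b^2)/(1-b^2)\le3$. By independence, $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality and the Cauchy–Schwarz inequality now give

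$$\sqrt{\mathbb EY^2/3}\le\mathbb E|Y|=2\,\mathbb E\max\{-Y,0\}\le2\sqrt{\mathbb EY^2\cdot\Pr[Y<0]},$$

so $\Pr[Y<0]\ge1/12$. Hence every $\alpha$ that satisfies the condition of the lemma has $\mathbb E\Psi(\alpha)\ge1/24$.

For any fixed points $x_i\in B_i$, the vectors $(h_j(x_i))_{j\le M}$ are independent over $i$. The function $\varphi$ is $1/(4\gamma)$-Lipschitz and vanishes at $0$. Let $\zeta_1,\dots,\zeta_r$ be independent uniform signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give

$$\mathbb E\sup_\alpha\Big|\frac1r\sum_i\big(\varphi(f_\alpha(x_i))-\mathbb E\varphi(f_\alpha(x_i))\big)\Big|\le\frac1\gamma\,\mathbb E\max_j\Big|\frac1r\sum_i\zeta_ih_j(x_i)\Big|\le\frac1\gamma\sqrt{\frac{2\ln(2M)}r}.$$

Averaging over the points $x_i$ and using Jensen's inequality gives the same bound for $\mathbb E\sup_\alpha|\Psi(\alpha)-\mathbb E\Psi(\alpha)|$. By Markov's inequality, this supremum is at most $1/48$ with the claimed probability. $\blacksquare$

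## 6 Conclusion

AdaBoost loses a logarithmic factor because it shows the weak learner all of its examples at once. If each example is shown only when its deficit approaches a private random barrier, one run of AdaBoost is optimal, whatever the weak learner remembers. No order of disclosure fixed in advance achieves this with a voting classifier.

Two quantitative questions remain. We do not know whether the factor $\ln\ln(1/\varepsilon)$ in Theorem 1.2 is tight for the best sub-sampling booster. We also do not know the smallest spread $\Lambda$ for which Staggered AdaBoost stays optimal, which governs its number of rounds.
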